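# Sketchy Without Sketching Error: A Short Proof of Full-Matrix Regret with Frequent Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketchy AdaGrad, due to Feinberg, Chen, Sun, Anil and Hazan, replaces the gradient covariance in full-matrix AdaGrad by a Frequent Directions (FD) sketch plus a multiple of the identity. Their main theorem bounds its regret by the full-matrix AdaGrad bound plus a term in the trailing eigenvalues of the covariance. We give a self-contained proof of about a page that uses neither the FD approximation guarantee nor any earlier regret analysis. With sketch size $\ell$, each round is an exact AdaGrad update on an $\ell$-dimensional subspace, and the trace of the preconditioner on that subspace pays for both terms of the regret. The proof also shows that the additive term is unnecessary: the unmodified algorithm meets the full-matrix bound, with the same constant, for every $\ell$. A similar argument removes the additive terms and the rank factor from the bound for Sketchy Shampoo.

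## 1 Introduction

Full-matrix AdaGrad [2] preconditions each gradient by the inverse square root of $G_t=\sum_{s\le t}g_sg_s^\top$. On a domain of diameter $D$, its standard regret bound is $\sqrt2D\operatorname{tr}G_T^{1/2}$. Storing $G_t$ takes $d^2$ memory in dimension $d$, which rules the method out for large models.

Feinberg et al. [1] lower the memory to $O(d\ell)$ with a Frequent Directions (FD) sketch of size $\ell$. Their main theorem [1, Thm. 3] states that the resulting algorithm, `S-AdaGrad`, satisfies

$$
\mathrm{Regret}_T\le D\Big(\sqrt2\operatorname{tr}G_T^{1/2}+d\sqrt{\Omega_\ell/2}\Big),\qquad
\Omega_\ell=\min_{0\le k<\ell}\frac1{\ell-k}\sum_{i>k}\lambda_i(G_T).
$$

Their proof reduces to the analysis of unsketched AdaGrad and then bounds the error of the sketch. Does that error have to be bounded at all? We show that it does not.

- We give a **short, self-contained proof of the main theorem of [1]** and of its refinement [1, Cor. 4] (Sec. 4.1). The only auxiliary result is an elementary lemma on matrix square roots, which we prove. The whole argument is in Sec. A.1.
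- The same proof **removes the additive term**, with no change to the algorithm, the step size or the assumptions.
- The method extends to Sketchy Shampoo, where it **removes both additive terms and the rank factor** (Sec. 4.2). The main proof does not depend on this extension.

## 2 Setting and Definitions

**Regret and Optimization.** Let $\mathcal K\subseteq\mathbb R^d$ be convex. In round $t$, a learner plays $x_t\in\mathcal K$, incurs a convex loss $f_t(x_t)$, and observes $g_t\in\partial f_t(x_t)$. Its regret against $x^*\in\mathcal K$ is

$$
\mathrm{Regret}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big)\le\sum_{t=1}^Tg_t^\top(x_t-x^*).
$$

Our bounds hold for every $x^*$, and in particular for the best point in hindsight.

**Sketching and the Frequent Directions Method.** For a symmetric matrix $X$, let $\lambda_i(X)$ be its $i$-th largest eigenvalue. Let $[X]_+$ be $X$ with its negative eigenvalues replaced by zero. Fix a sketch size $1\le\ell\le d$. Alg. 1 is the FD update [3, 4] used in [1], written in the covariance form of [5].

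> **Algorithm 1: `FD-update`**
>
> 1. Input: positive semidefinite (PSD) matrices $\bar G_{t-1}$ and $M_t$.
> 2. Output $\rho_t=\lambda_\ell(\bar G_{t-1}+M_t)$ and $\bar G_t=[\bar G_{t-1}+M_t-\rho_tI]_+$.

The sketch $\bar G_t$ is PSD and has rank less than $\ell$. As in [1], we call $\rho_{1:t}=\sum_{s\le t}\rho_s$ the cumulative escaped mass.

## 3 Related Work

### 3.1 Analyses of Full-Matrix AdaGrad

The usual analysis splits the regret into a diameter term and a gradient term [2, 7], and we keep this split. Duchi et al. [2] bound the gradient term through concavity of $X\mapsto\operatorname{tr}X^{1/2}$. Other treatments use a be-the-leader argument [7, 8] or Klein's inequality [9]. Our Lemma 4 consists of the one-step inequality from [2] and Löwner's monotonicity of the square root (see [6]). We include elementary proofs and claim no novelty for them.

### 3.2 Sketching-based Approaches

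**Table 1:** Regret for general convex losses, omitting constants and the distance factor $D$.

| Reference | Regret | Memory |
|---|---|---|
| Full-matrix AdaGrad [2] | $\operatorname{tr}G_T^{1/2}$ | $d^2$ |
| `S-AdaGrad` [1] | $\operatorname{tr}G_T^{1/2}+\sqrt{d(d-\ell)\Omega_\ell}$ | $d\ell$ |
| FTSL [13, 14] | $\operatorname{tr}G_T^{1/2}+\sqrt{\rho_{1:T}}$ | $d\ell$ |
| `S-AdaGrad`, this paper | $\operatorname{tr}G_T^{1/2}$ | $d\ell$ |

Wan and Zhang [10] combined FD with AdaGrad using a fixed diagonal regularizer. Adding escaped mass back to the sketch is due to Luo et al. [11]. Chen et al. [12] add all of it, which makes the resulting matrices monotone in time.

The closest work after [1] is by Yang et al. [13, 14]. They attribute the factor $d$ to bounding the diameter term by the full trace of the preconditioner. They avoid it by switching to a primal-dual algorithm, FTSL. For `S-AdaGrad` and their faster variant of it, they report the bound of [1].

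To our knowledge, the original proof is the simplest earlier proof of the theorem. Besides the regret split and monotonicity of the square root, it uses:

1. order reversal under inversion, to replace the sketched preconditioner by the exact one;
2. the gradient bound for exact AdaGrad, imported from [2];
3. a perturbation bound for $\operatorname{tr}X^{1/2}$, which for [1, Cor. 4] is an imported subadditivity theorem;
4. the FD guarantee $\rho_{1:T}\le\Omega_\ell$, imported from [4, 5].

Our proof of the theorem drops items 1 and 4. It replaces item 2 by expanding a square, and item 3 by factoring a difference of squares. We retain from [1] the one-step identity for the compensated sketch [1, Obs. 9] and the trace of its accumulated error, both rederived below. The new ingredient is the use of an $\ell$-dimensional trace as the potential for both regret terms.

### 3.3 Shampoo

Shampoo [15] preconditions a matrix parameter from both sides. For gradients of rank at most $r$, its original regret bound has a factor $\sqrt r$. The sketched versions in [1, 13, 14] keep this factor and add terms in the escaped mass. Rank-free bounds are known for one-sided variants [14, 16]. We separate the two sides by the Cauchy–Schwarz inequality. Li et al. [17] use an operator-norm version of this device for AdamW-style Shampoo.

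## 4 Algorithms and Main Theorems

The algorithms in this section are those of [1]. Negative matrix powers denote Moore–Penrose pseudoinverses of the corresponding positive powers.

The idea of the proof is as follows. The old sketch and the new gradient lie in a common $\ell$-dimensional subspace. On that subspace, adding back the escaped mass cancels the FD shrinkage exactly. On its complement, the preconditioner repeats the smallest eigenvalue of the first block $d-\ell$ times. These copies enlarge the trace, but they affect neither the gradient term nor the operator norm of the change in the preconditioner. We therefore leave them out of the potential.

### 4.1 FD for AdaGrad

> **Algorithm 2: Sketchy AdaGrad (`S-AdaGrad`)**
>
> Take $\eta>0$, $x_1\in\mathcal K$ and $\bar G_0=\tilde G_0=0$. For $t=1,\dots,T$:
>
> 1. Play $x_t$ and observe $g_t\in\partial f_t(x_t)$.
> 2. Set $(\rho_t,\bar G_t)=\texttt{FD-update}(\bar G_{t-1},g_tg_t^\top)$ and $\tilde G_t=\bar G_t+\rho_{1:t}I$.
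> 3. Set $y_{t+1}=x_t-\eta\tilde G_t^{-1/2}g_t$ and choose $x_{t+1}\in\arg\min_{x\in\mathcal K}\,(x-y_{t+1})^\top\tilde G_t^{1/2}(x-y_{t+1})$.

Any minimizer may be chosen in line 3. As in [1], the algorithm presupposes that one exists, which holds for example if $\mathcal K$ is compact or is $\mathbb R^d$.

**Theorem 1.** *For every $1\le\ell\le d$, every $\eta>0$ and every $D\ge\max_{t\le T}\|x_t-x^*\|_2$, Alg. 2 satisfies*

$$
\mathrm{Regret}_T(\texttt{S-AdaGrad})\le\Big(\frac{D^2}{2\eta}+\eta\Big)\operatorname{tr}G_T^{1/2}.
$$

*Proof.* See Sec. A.1. ∎

**Corollary 2** (contains [1, Thm. 3 and Cor. 4]). *Let $D$ be the diameter of $\mathcal K$ if it is bounded, and $\max_{t\le T}\|x_t-x^*\|_2$ otherwise. With $\eta=D/\sqrt2$,*

$$
\begin{aligned}
\mathrm{Regret}_T(\texttt{S-AdaGrad})&\le\sqrt2D\operatorname{tr}G_T^{1/2}\\
&\le D\Big(\sqrt2\operatorname{tr}G_T^{1/2}+\sqrt{d(d-\ell)\Omega_\ell/2}\Big)\\
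&\le D\Big(\sqrt2\operatorname{tr}G_T^{1/2}+d\sqrt{\Omega_\ell/2}\Big).
\end{aligned}
$$

*Proof.* Substitute $\eta$ in Theorem 1 and use $\Omega_\ell\ge0$. ∎

### 4.2 FD for Shampoo

Now let the decision set be $\mathbb R^{m\times n}$, with $\ell\le\min(m,n)$, and write $\Gamma_t$ for the matrix subgradient.

> **Algorithm 3: Sketchy Shampoo (`S-Shampoo`)**
>
> Take $\eta>0$, $\varepsilon\ge0$, $X_1=0$, $\bar L_0=0$ and $\bar R_0=0$. For $t=1,\dots,T$:
>
> 1. Play $X_t$ and observe $\Gamma_t\in\partial f_t(X_t)$.
> 2. Set $(\rho_t^L,\bar L_t)=\texttt{FD-update}(\bar L_{t-1},\Gamma_t\Gamma_t^\top)$ and $\tilde L_t=\bar L_t+(\varepsilon+\rho^L_{1:t})I$.
> 3. Set $(\rho_t^R,\bar R_t)=\texttt{FD-update}(\bar R_{t-1},\Gamma_t^\top\Gamma_t)$ and $\tilde R_t=\bar R_t+(\varepsilon+\rho^R_{1:t})I$.
> 4. Set $X_{t+1}=X_t-\eta\tilde L_t^{-1/4}\Gamma_t\tilde R_t^{-1/4}$.

In [1], the term $\varepsilon I$ appears in the initialization and the analysis, but not in the displayed update. Allowing every $\varepsilon\ge0$ covers both readings. Put $L_T=\varepsilon I+\sum_t\Gamma_t\Gamma_t^\top$ and $R_T=\varepsilon I+\sum_t\Gamma_t^\top\Gamma_t$.

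**Theorem 3.** *For every $\eta>0$ and every $D\ge\max_{t\le T}\|X_t-X^*\|_F$, Alg. 3 satisfies*

$$
\mathrm{Regret}_T(\texttt{S-Shampoo})\le\Big(\frac{D^2}{2\eta}+\eta\Big)\operatorname{tr}L_T^{1/4}\,\operatorname{tr}R_T^{1/4}.
$$

*Proof.* See Sec. A.2. ∎

At the step size $\eta=D/\sqrt{2r}$ of [1], where $r\ge1$ bounds the rank of the gradients, the prefactor is at most $\sqrt{2r}D$. This gives [1, Thm. 5] without its additive terms. At $\eta=D/\sqrt2$, the prefactor is $\sqrt2D$ regardless of rank.

## 5 Discussion

The proof of Theorem 1 bounds the regret by $(D^2/(2\eta)+\eta)\Phi_T$, where $\Phi_T$ is the sum of the $\ell$ largest eigenvalues of $\tilde G_T^{1/2}$. The trace identity in its last step says that the squares of these eigenvalues sum to $\operatorname{tr}G_T$. Hence we also have $\Phi_T\le\sqrt{\ell\operatorname{tr}G_T}$. At $\ell=1$ and $\ell=d$, this analysis recovers the usual bounds for scalar and full-matrix AdaGrad, respectively.

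Theorem 1 does not say that a small sketch performs as well as the full matrix on every instance. When $D$ is Euclidean, the scalar AdaGrad bound is already at most the full-matrix bound, as Cutkosky [18] points out. Our result shows that the benchmark $\sqrt2D\operatorname{tr}G_T^{1/2}$ is also met at every intermediate sketch size. Explaining the benefit of a larger sketch therefore requires a finer benchmark.

## 6 Conclusion

The regret theorem for Sketchy AdaGrad follows from one block decomposition and one potential, and it holds with no sketching error. Our analysis concerns unweighted sums with an update in every round. The exponential averaging and step-skipping used in the experiments of [1] are left for future work.

## References

[1] V. Feinberg, X. Chen, Y. J. Sun, R. Anil, E. Hazan. Sketchy: Memory-efficient adaptive regularization with Frequent Directions. *NeurIPS*, 2023. arXiv:2302.03764.

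[2] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12, 2011.

[3] E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.

[4] M. Ghashami, E. Liberty, J. M. Phillips, D. P. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. *SIAM J. Comput.* 45, 2016.

[5] E. Liberty. Even simpler deterministic matrix sketching. arXiv:2202.01780, 2022.

[6] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[7] E. Hazan. *Introduction to Online Convex Optimization*. arXiv:1909.05207.

[8] V. Gupta, T. Koren, Y. Singer. A unified approach to adaptive regularization in online and stochastic optimization. arXiv:1706.06569, 2017.

[9] J. Kwon. A regret minimization approach to fixed-point iterations. arXiv:2509.21653, 2025.

[10] Y. Wan, L. Zhang. Efficient adaptive online learning via Frequent Directions. *IJCAI*, 2018.

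[11] L. Luo, C. Chen, Z. Zhang, W.-J. Li, T. Zhang. Robust Frequent Directions with application in online learning. *JMLR* 20, 2019.

[12] C. Chen, L. Luo, W. Zhang, Y. Yu, Y. Lian. Efficient and robust high-dimensional linear contextual bandits. *IJCAI*, 2020.

[13] S. Yang, Y. Wan, P. Li, Y. Wang, X. Zhang, Z. Wei, L. Zhang. Dimension-free adaptive subgradient methods with Frequent Directions. *ICML*, 2025.

[14] S. Yang, Y. Wan, Y. Wang, L. Zhang. Efficient preconditioned optimization methods with Frequent Directions. arXiv:2610.16792, 2026.

[15] V. Gupta, T. Koren, Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. *ICML*, 2018.

[16] S. Xie et al. Structured preconditioners in adaptive optimization: A unified analysis. arXiv:2503.10537, 2025.

[17] H. Li, Y. Dong, Z. Lin. Convergence rate analysis of the AdamW-style Shampoo: Unifying one-sided and two-sided preconditioning. arXiv:2601.07326, 2026.

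[18] A. Cutkosky. Adaptive online learning with varying norms. arXiv:2002.03963, 2020.

## A Proof details

**Notation.** For a PSD matrix $H$, write $\|x\|_H^2=x^\top Hx$ and let $H^+$ be its pseudoinverse. Then $HH^+=H^+H$ is the orthogonal projection onto the range of $H$. We write $X\preceq Y$ when $Y-X$ is PSD, and use freely that $\operatorname{tr}(XY)\ge0$ for PSD $X,Y$.

### A.1 Proof details for Section 4.1, `S-AdaGrad`

**Lemma 4.** *If $A,B$ are PSD and $A^2\preceq B^2$, then $A\preceq B$ and $\operatorname{tr}\big(B^+(B^2-A^2)\big)\le2\operatorname{tr}(B-A)$.*

*Proof.* Let $\Delta=B-A$. A unit eigenvector $v$ of $\Delta$ with eigenvalue $\mu<0$ would give

$$
\|Av\|^2=\|Bv\|^2-2\mu\,v^\top Bv+\mu^2>\|Bv\|^2,
$$

contradicting $A^2\preceq B^2$. So $\Delta\succeq0$. Since $B^2-A^2=B\Delta+\Delta B-\Delta^2$, we get

$$
\operatorname{tr}\big(B^+(B^2-A^2)\big)\le2\operatorname{tr}(B^+B\Delta)\le2\operatorname{tr}\Delta.\qquad∎
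$$

**Proof of Theorem 1.** Define

$$
H_t=\tilde G_t^{1/2},\qquad\sigma_t=\sqrt{\rho_{1:t}},\qquad\Phi_t=\operatorname{tr}H_t-(d-\ell)\sigma_t .
$$

*Step 1: one round.* The matrix $\bar G_{t-1}+g_tg_t^\top$ has rank at most $\ell$. The span $V$ of $\ell$ leading orthonormal eigenvectors therefore contains $g_t$ and the ranges of $\bar G_{t-1}$ and $\bar G_t$. On $V$, Alg. 1 subtracts $\rho_tI$ and Alg. 2 adds it back. So, with respect to $V\oplus V^\perp$,

$$
H_{t-1}=\begin{pmatrix}A&0\\0&\sigma_{t-1}I\end{pmatrix},\qquad
H_t=\begin{pmatrix}B&0\\0&\sigma_tI\end{pmatrix},\qquad
B^2=A^2+g_tg_t^\top. \tag{1}
$$

Let $\delta_t=\Phi_t-\Phi_{t-1}=\operatorname{tr}(B-A)$. By Lemma 4, $B-A$ is PSD, so $\delta_t\ge0$ and $B\preceq A+\delta_tI$.

Both sketches have rank less than $\ell=\dim V$, so the smallest eigenvalues of $A$ and $B$ are $\sigma_{t-1}$ and $\sigma_t$. Hence $\sigma_t\le\sigma_{t-1}+\delta_t$ as well. Together with the trace inequality of Lemma 4, this gives

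$$
H_t\preceq H_{t-1}+\delta_tI,\qquad g_t^\top H_t^+g_t\le2\delta_t. \tag{2}
$$

*Step 2: summing over rounds.* Let $z_t=x_t-x^*$. Optimality of $x_{t+1}$ gives $(x_{t+1}-y_{t+1})^\top H_t(x^*-x_{t+1})\ge0$, and hence $\|z_{t+1}\|_{H_t}\le\|y_{t+1}-x^*\|_{H_t}$. Also $H_tH_t^+g_t=g_t$, because $H_t^2\succeq g_tg_t^\top$. Expanding the square,

$$
2\eta\,g_t^\top z_t\le\|z_t\|_{H_t}^2-\|z_{t+1}\|_{H_t}^2+\eta^2g_t^\top H_t^+g_t. \tag{3}
$$

By (2), the right side is at most

$$
\|z_t\|_{H_{t-1}}^2-\|z_{t+1}\|_{H_t}^2+(D^2+2\eta^2)\,\delta_t .
$$

These terms telescope. Since $H_0=0$ and $\Phi_0=0$,

$$
\mathrm{Regret}_T\le\Big(\frac{D^2}{2\eta}+\eta\Big)\Phi_T .
$$

*Step 3: the final potential.* Let $S=G_T^{1/2}$. It remains to show that $\Phi_T\le\operatorname{tr}S$. By (1), $H_t^2-H_{t-1}^2-g_tg_t^\top$ is PSD with trace $(d-\ell)\rho_t$. Summing over $t$, the matrix $H_T^2-S^2$ is PSD with trace $(d-\ell)\sigma_T^2$.

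If $\sigma_T=0$, this forces $H_T=S$, and $\Phi_T=\operatorname{tr}S$. Otherwise, we use $H_T-S\succeq0$ (Lemma 4) and $H_T+S\succeq\sigma_TI$ to get

$$
\sigma_T\operatorname{tr}(H_T-S)\le\operatorname{tr}\big((H_T+S)(H_T-S)\big)=\operatorname{tr}(H_T^2-S^2)=(d-\ell)\sigma_T^2 .
$$

Dividing by $\sigma_T$ gives $\Phi_T\le\operatorname{tr}S$. ∎

### A.2 Proof details for Section 4.2, `S-Shampoo`

The updates may now have rank above one, so (1) no longer applies. The sum of the top $\ell$ eigenvalues still serves as a potential. We use two textbook facts about symmetric matrices [6]:

- (Weyl) If $X\preceq Y$, then $\lambda_i(X)\le\lambda_i(Y)$ for all $i$.
- (Ky Fan) If $\Pi$ is an orthogonal projection of rank $\ell$, then $\operatorname{tr}(\Pi X)\le\sum_{i\le\ell}\lambda_i(X)$.

**Lemma 5.** *Let $M_1,\dots,M_T$ be PSD, let $\bar C_0=0$, and let $(\rho_t,\bar C_t)=\texttt{FD-update}(\bar C_{t-1},M_t)$. For $t\ge0$, put*

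$$
C_t=\varepsilon I+\sum_{s\le t}M_s,\qquad
P_t=\big(\bar C_t+(\varepsilon+\rho_{1:t})I\big)^{1/4},\qquad
\phi_t=\sum_{i\le\ell}\lambda_i(P_t).
$$

*Then $C_t\preceq P_t^4$ for all $t$, and:*

1. $\|P_t-P_{t-1}\|_{op}\le\phi_t-\phi_{t-1}$ *for $t\ge1$;*
2. $\phi_T\le\operatorname{tr}C_T^{1/4}$;
3. $\sum_{t=1}^T\operatorname{tr}\big((P_t^2)^+M_t\big)\le2\big(\operatorname{tr}C_T^{1/4}\big)^2$.

*Proof.* In round $t$, FD subtracts a matrix with eigenvalues $\min\{\lambda_i(\bar C_{t-1}+M_t),\rho_t\}$. This matrix is at most $\rho_tI$ and has trace at least $\ell\rho_t$. Therefore

$$
P_t^4\succeq P_{t-1}^4+M_t,\qquad
\sum_{i\le\ell}\lambda_i(P_T)^4=\operatorname{tr}\bar C_T+\ell(\varepsilon+\rho_{1:T})\le\operatorname{tr}C_T. \tag{4}
$$

The first inequality gives $C_t\preceq P_t^4$ by induction. It also gives $P_{t-1}\preceq P_t$, by two applications of Lemma 4.

*Part 1.* Given a unit vector $v$, let $\Pi$ project orthogonally onto an $\ell$-dimensional subspace containing $v$ and the range of $\bar C_{t-1}$. The matrix $P_{t-1}$ is a multiple of $I$ plus a PSD matrix supported on that range, so $\operatorname{tr}(\Pi P_{t-1})=\phi_{t-1}$. By Ky Fan's inequality,

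$$
0\le v^\top(P_t-P_{t-1})v\le\operatorname{tr}\big(\Pi(P_t-P_{t-1})\big)\le\phi_t-\phi_{t-1}.
$$

*Part 2.* Let $p_i=\lambda_i(P_T)$ and $c_i=\lambda_i(C_T)^{1/4}$. Weyl's inequality gives $c_i\le p_i$. Using (4) in the middle step,

$$
p_\ell^3\sum_{i\le\ell}(p_i-c_i)\le\sum_{i\le\ell}(p_i^4-c_i^4)\le\sum_{i>\ell}c_i^4\le p_\ell^3\sum_{i>\ell}c_i .
$$

If $p_\ell>0$, divide by $p_\ell^3$. If $p_\ell=0$, the second sum vanishes, so $p_i=c_i$ for all $i\le\ell$. In both cases $\phi_T\le\sum_ic_i$.

*Part 3.* For $u$ in the range of a PSD matrix $H$, completing the square gives $u^\top H^+u=\max_w(2u^\top w-w^\top Hw)$. This maximum is nonincreasing in $H$. By Lemma 4, $C_t^{1/2}\preceq P_t^2$, and $M_t$ is a sum of matrices $uu^\top$ with $u$ in the range of both. Hence, using Lemma 4 again,

$$
\operatorname{tr}\big((P_t^2)^+M_t\big)\le\operatorname{tr}\big((C_t^{1/2})^+M_t\big)\le2\operatorname{tr}\big(C_t^{1/2}-C_{t-1}^{1/2}\big).
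$$

The sum over $t$ is at most $2\operatorname{tr}C_T^{1/2}\le2(\operatorname{tr}C_T^{1/4})^2$. ∎

**Proof of Theorem 3.** Let $(P_t,\phi_t)$ and $(Q_t,\psi_t)$ be the quantities of Lemma 5 for the streams $\Gamma_t\Gamma_t^\top$ and $\Gamma_t^\top\Gamma_t$. Put $H_t=P_t\otimes Q_t$, and let $x_t,g_t$ be the row-major vectorizations of $X_t,\Gamma_t$. The update reads $x_{t+1}=x_t-\eta H_t^+g_t$. Since $\Gamma_t\Gamma_t^\top\preceq P_t^4$ and $\Gamma_t^\top\Gamma_t\preceq Q_t^4$, the vector $g_t$ lies in the range of $H_t$. Thus (3) holds.

We have $\|P_t\|_{op}\le\phi_t$, $\|Q_t\|_{op}\le\psi_t$, and

$$
H_t-H_{t-1}=(P_t-P_{t-1})\otimes Q_t+P_{t-1}\otimes(Q_t-Q_{t-1}).
$$

Part 1 therefore gives $\|H_t-H_{t-1}\|_{op}\le\phi_t\psi_t-\phi_{t-1}\psi_{t-1}$. Summing (3) and using $\|H_0\|_{op}\le\phi_0\psi_0$,

$$
2\eta\,\mathrm{Regret}_T\le D^2\phi_T\psi_T+\eta^2\sum_tg_t^\top H_t^+g_t .
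$$

By part 2, $\phi_T\psi_T\le\operatorname{tr}L_T^{1/4}\operatorname{tr}R_T^{1/4}$. By Cauchy–Schwarz and part 3,

$$
\begin{aligned}
\sum_tg_t^\top H_t^+g_t&=\sum_t\langle P_t^+\Gamma_t,\;\Gamma_tQ_t^+\rangle_F\\
&\le\Big(\sum_t\|P_t^+\Gamma_t\|_F^2\Big)^{1/2}\Big(\sum_t\|\Gamma_tQ_t^+\|_F^2\Big)^{1/2}
\le2\operatorname{tr}L_T^{1/4}\operatorname{tr}R_T^{1/4}.
\end{aligned}
$$

Substituting both bounds and dividing by $2\eta$ proves the theorem. ∎
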